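# Stopping a Cholesky Decomposition from Its Pivots: The Exact Exponent for Self-Averaging Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-determinant of an $N\times N$ kernel matrix is the sum of the logarithms of its Cholesky pivots. Bartels, Boomsma, Frellsen and Garreau proposed to estimate it by watching the pivots and stopping early. We ask how early any rule of this kind can stop. Let the inputs be i.i.d., the kernel bounded by one and the noise variance $\sigma^2$ fixed, and put $\alpha=\frac4\pi\arctan\sigma$. For every $\beta>\alpha$, we construct two input distributions whose log-determinants differ by a constant multiple of $N$, although their first $N/(\log N)^\beta$ pivots are asymptotically indistinguishable. Conversely, an explicit linear estimator achieves error $\varepsilon N$, for any fixed $\varepsilon>0$, from $O(N/(\log N)^\alpha)$ pivots. The upper bound assumes that the inputs are self-averaging, meaning that each pivot is nearly determined by its own input and its position. Our examples have this property, so $\alpha$ is the exact exponent for that class.

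**Keywords:** Gaussian Processes, Optimal Stopping, Lower Bounds, Analytic Continuation

## 1 Introduction

The first $n$ steps of a row-wise Cholesky decomposition cost $O(n^3)$ operations and reveal $n$ of the $N$ addends of the log-determinant. Bartels et al. (2023a) turn this into a stopping problem: the addends arrive one at a time, and a rule decides when their sum can be predicted. Such a rule adds almost nothing to the cost of the decomposition.

Their lower bound on the sum allows every remaining pivot to drop to the noise level. If the observed log-pivots stay above that level by a constant on average, their rule needs $(1-O(r))N$ steps for relative error $r$. They name a less conservative, probabilistic lower bound as future work.

We determine how much such a refinement can gain. The answer is governed by

$$\alpha=\frac4\pi\arctan\sigma .$$

For every $\beta>\alpha$ and sufficiently small fixed relative error, **every rule that sees only the pivots needs order $N/(\log N)^{\beta}$ steps in the worst case**. For self-averaging inputs, a class that contains our hard examples, $O(N/(\log N)^\alpha)$ steps suffice for any fixed error per datapoint.

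The exponent vanishes with the noise. At $\sigma^2=10^{-3}$, the value in the experiments of Bartels et al. (2023a), we have $\alpha\approx0.04$, and $(\log N)^\alpha\approx1.1$ for $N=45000$. These numbers only indicate the scale, because our results are asymptotic and we do not track constants.

## 2 Problem Setup, Related Work and Background

### 2.1 Problem setup

Let $x_1,\dots,x_N$ be i.i.d. with law $\mu$, and let $k$ be a kernel with $k(x,x)\le1$. Both may depend on $N$. Put $A=[k(x_i,x_j)]_{ij}+\sigma^2I$. The *pivot* $p_n$ is the square of the $n$-th diagonal entry of the Cholesky factor of $A$. We write

$$f_n=\log p_n,\qquad D_n=f_1+\dots+f_n,\qquad\text{so that } D_N=\log\det A .$$

A *pivot rule* consists of a stopping time $\tau$ for the sequence $f_1,f_2,\dots$ and an estimate $\hat D$ determined at time $\tau$. It may be randomized and may know $N$, $\sigma$ and $k$. It is *$(\varepsilon,\delta)$-accurate* if $\mathbb P(|\hat D-D_N|>\varepsilon N)\le\delta$. When $|D_N|$ is of order $N$, this is a guarantee on the relative error.

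For $0<\gamma\le1/3$, we call $(k,\mu)$ *$\gamma$-self-averaging* if

$$\sum_{n=1}^N\mathbb E\operatorname{Var}(p_n\mid x_n)\le N^{1-2\gamma}.\tag{1}$$

### 2.2 Related work

The closest work is Bartels et al. (2023a), whose observation model we adopt. Ameli et al. (2025) also extrapolate log-determinants from leading minors, assuming a power law for the pivots. Bartels et al. (2023b) obtain bounds in expectation that use off-diagonal entries as well. Their method, like the spectrum estimator of Kong and Valiant (2017), lies outside our model. We know of no earlier lower bound that identifies the dependence on the noise for arbitrary pivot rules.

For predicting unseen species and counting distinct elements, the best possible saving is a factor of order $\log N$ (Orlitsky et al., 2016; Wu and Yang, 2018). For $\sigma<1$, our lower bound excludes a saving that large.

Our upper bound combines two known ideas. The first is a fixed-point approximation of the resolvent (Marchenko and Pastur, 1967; Hachem et al., 2007). Malzahn and Opper (2002) derive a related approximation for Gaussian process learning curves, and Louart and Couillet (2018) analyze such equations by contraction. The second is stable analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020), which has also been applied to ridge bias curves (arXiv:2612.50236). What we add is the sharp sector of analyticity for pivots and a construction that makes entire pivot sequences indistinguishable. The construction uses axially symmetric potentials in the sense of Weinstein (1953).

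### 2.3 Pivots and resolvents

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$, $\beta$ and $\gamma$. Let $\psi_x=k(x,\cdot)/\sigma$ and $\psi_n=\psi_{x_n}$, so that $\|\psi_x\|^2\le\kappa:=\sigma^{-2}$. Then

$$p_n=\sigma^2Y_n,\qquad Y_n=1+\langle\psi_n,P_{n-1}\psi_n\rangle,\qquad P_n=\Big(I+\sum_{i\le n}\psi_i\psi_i^\top\Big)^{-1}.\tag{2}$$

The sum $D_n$ is symmetric in the inputs, and replacing one input changes it by at most $\log(1+\kappa)$. Hence $\operatorname{Var}D_n\le Cn$ by the Efron–Stein inequality (Boucheron et al., 2013).

**Remark 1.** The left side of (1) is at most

$$C\min\Big\{\mathbb E\log\det(A/\sigma^2),\ \ N^2\sup_{\|u\|\le1}\mathbb E\langle u,\psi_1\rangle^4\Big\}.$$

The first bound follows from $(Y_n-1)^2\le C\log Y_n$. For the second, deleting $x_i$ changes $Y_n$ by at most $\langle P\psi_n,\psi_i\rangle^2$, where $P$ is the resolvent without $x_i$, and Efron–Stein applies. Thus (1) covers both kernels with small information gain and features that are spread over many dimensions.

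## 3 Extrapolated Cholesky Decomposition

We first explain where the exponent comes from. Take the linear kernel and uniform inputs on the unit sphere of $\mathbb R^d$. For large $d$, the posterior variance $v$ after $td$ steps approximately solves the Marchenko–Pastur equation

$$v^2+(t-1+\sigma^2)v-\sigma^2=0 .$$

Its branch points are $t=(1\pm\mathrm i\sigma)^2$, with arguments $\pm2\arctan\sigma$. We will show that this example is extremal. For all self-averaging inputs, the mean log-pivot is close to a bounded holomorphic function on the sector $|\arg t|<2\arctan\sigma$.

The substitution $w=t^{1/\alpha}$ maps this sector onto a half-plane, where we interpolate by rational functions.

**Algorithm 1.** Given $N$, $\sigma$ and $\gamma$, put $m=\lfloor\frac\gamma3\log N\rfloor$ and choose $\bar w\in[1/m,1/2]$.

1. For $i=1,\dots,m$, set $w_i=\bar wi/m$, $n_i=\lceil Nw_i^\alpha\rceil$ and
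$$a_i=(-1)^{m-i}\,\frac{2w_i}{1-w_i^2}\,\frac{(m+i)!}{i!^2\,(m-i)!}\,\prod_{l=1}^m\frac{1-w_l}{1+w_l}.$$
2. Run the decomposition for $n_m=\lceil N\bar w^\alpha\rceil$ steps.
3. Return $\hat D=N\sum_{i=1}^m a_i\,D_{n_i}/n_i$.

Beyond the stopped decomposition, the algorithm stores only $O(\log N)$ partial sums.

## 4 Theoretical Justification

### 4.1 Upper bound

**Theorem 2.** *Let $\sigma>0$, $0<\gamma\le1/3$ and $m\ge2$. If $(k,\mu)$ is $\gamma$-self-averaging, then Algorithm 1 satisfies*
$$\mathbb E|\hat D-D_N|\le CNe^{-m\bar w}.$$

By Markov's inequality, the choice $\bar w=\log(C/(\varepsilon\delta))/m$, when admissible, gives an $(\varepsilon,\delta)$-accurate rule.

### 4.2 Lower bound

**Theorem 3.** *Let $\sigma>0$ and $\beta>\alpha$. There is $\varepsilon_0\in(0,e^{-5}]$ with the following property. For all large $N$ and all $\varepsilon\in[N^{-1/4},\varepsilon_0]$, there are two distributions $\mu^0,\mu^1$ on a Euclidean unit ball, of dimension depending on $N$, that are $\frac13$-self-averaging for the linear kernel and satisfy:*

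*(a) The two laws of $(f_1,\dots,f_n)$ have total variation distance $o(1)$, where*
$$n=\Big\lfloor N\Big(\frac{\log(1/\varepsilon)}{5\log N}\Big)^{\beta}\Big\rfloor .$$

*(b) $\mathbb E^0D_N-\mathbb E^1D_N\ge4\varepsilon N$.*

*(c) Under both, $cN\le|D_N|\le CN$ with probability $1-o(1)$.*

*Consequently, a pivot rule that is $(\varepsilon,\delta)$-accurate under both distributions has $\mathbb P(\tau\le n)\le2\delta+o(1)$ under each.*

By (c), the theorem also applies to relative error, and the difficulty is not caused by a log-determinant near zero.

We outline the construction. The inputs come in many types, and each type has a private block of coordinates. The blocks are exhausted at different times, so the types have different pivot curves. Changing the proportions of the types would be visible in the distribution of the pivots, so we keep the proportions fixed.

Instead, all types are weakly coupled to four shared blocks. The two distributions differ only in these couplings, and the difference acts through a single signed sum of reciprocal pivots. We arrange for this sum to be $O(1/N)$ up to step $n$ and substantial at step $N$. The main obstacle is that the couplings alter the very curves being summed. Appendix D corrects for this at successive scales while keeping all weights nonnegative.

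### 4.3 The exact exponent

Fix $0<\delta<1/2$ and $0<\gamma\le1/3$. Let $n^*(N,\varepsilon)$ be the infimum of the worst-case expected stopping time over pivot rules that are $(\varepsilon,\delta)$-accurate. Both the accuracy and the worst case refer to all $\gamma$-self-averaging pairs. Theorems 2 and 3 give the following.

**Corollary 4.** *For every $\sigma>0$,*
$$\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac{\log(N/n^*)}{\log\log N}=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{\log(N/n^*)}{\log\log N}=\frac4\pi\arctan\sigma .$$

## 5 Conclusion

### 5.1 Summary

For self-averaging inputs and small fixed error, watching the pivots saves a power of $\log N$ in the number of steps, and the best exponent is $\frac4\pi\arctan\sigma$. The lower bound also applies to rules that must work for all i.i.d. inputs. It therefore limits every refinement of the bounds of Bartels et al. (2023a) that is computed from the pivots alone.

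### 5.2 Future work

We do not know the optimal saving without assumption (1). Our examples use the linear kernel, and the exponent for a fixed family such as the RBF kernels may be larger.

## Appendix A. Background Material for the Proofs

Let $\mu$ be a probability measure, and let $\Sigma_x$ be positive semidefinite operators with $\operatorname{tr}\Sigma_x\le\kappa$. Integrals of operators are understood as integrals of quadratic forms. For $t\ge0$ and a function $y$ with values in $[1,1+\kappa]$, define

$$Q=\Big(I+t\int\frac{\Sigma_x}{y(x)}\,d\mu\Big)^{-1},\qquad T_t(y)(x)=1+\operatorname{tr}(\Sigma_xQ),$$

$$\Phi_t(y)=-\log\det Q+t\int\Big(\frac1y-1+\log y\Big)d\mu .$$

**Lemma 5 (Mean-field pivots).** *The map $T_t$ has a unique fixed point $y_t$. Put $F(t)=\int\log y_t\,d\mu$.*

*(a) $\|y-y_t\|\le C\|y-T_t(y)\|$, both in the supremum norm and in $L^2(\mu)$.*

*(b) $\int_0^tF(s)\,ds=\min_y\Phi_t(y)=\Phi_t(y_t)$.*

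*(c) $F$ extends holomorphically to the sector $|\arg t|<2\arctan\sigma$, and $|F|\le C$ there.*

*Proof.* If $y\le e^dy'$ with $d\ge0$, then $Q\preceq e^dQ'$, so $T_t(y)-1\le e^d(T_t(y')-1)$. The function $s\mapsto\log(1+e^s)$ has slope at most $\kappa/(1+\kappa)$ for $e^s\le\kappa$. Hence $T_t$ contracts the metric $\|\log y-\log y'\|_\infty$ by this factor. This gives the fixed point and the first half of (a).

In the variable $z=-\log y$, the $L^2(\mu)$-gradient of $\Phi_t$ is $t(T_t(y)/y-1)$. Put $\Gamma_h=t\int he^z\Sigma_x\,d\mu$. The second derivative of $-\log\det Q$ in direction $h$ is $\operatorname{tr}(Q\Gamma_{h^2})-\operatorname{tr}(Q\Gamma_hQ\Gamma_h)$. It is nonnegative, because $\operatorname{tr}(Q\Sigma_xQ\Sigma_{x'})\ge0$ and $2h(x)h(x')\le h(x)^2+h(x')^2$ give

$$\operatorname{tr}(Q\Gamma_hQ\Gamma_h)\le\operatorname{tr}(Q\Gamma_{h^2}Q\Gamma_1)\le\operatorname{tr}(Q\Gamma_{h^2}).$$

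So $\Phi_t$ is $t/(1+\kappa)$-strongly convex in $z$. This proves the rest of (a) and shows that $y_t$ is the minimizer.

The minimum is Lipschitz in $t$ and vanishes at $0$. Wherever it is differentiable, its derivative is $(\partial_t\Phi_t)(y_t)=F(t)$. This proves (b).

For (c), let $0\le\arg t<2\arctan\sigma$, and consider the compact convex set

$$W=\{w:\ \operatorname{Im}w\le0,\ \ |w|^2\le\operatorname{Re}w-\sigma\operatorname{Im}w\}.$$

It contains $0$ but not $-\sigma^2$. For $w\in W$,

$$\sigma^2+\operatorname{Re}w+\sigma\operatorname{Im}w\ge|w+\mathrm i\sigma|^2\ge0 .$$

Therefore the points of $1+\kappa W$ are nonzero and have argument in $[\arctan\sigma-\frac\pi2,0]$.

Suppose that $y$ takes values in $1+\kappa W$. Then $0\le\arg(t/y)\le\frac\pi2+\arctan\sigma$. So every point $\xi$ of the numerical range of $X=t\int\Sigma_x/y\,d\mu$ satisfies $\operatorname{Im}\xi\ge0$ and $\operatorname{Re}\xi+\sigma\operatorname{Im}\xi\ge0$. In particular, $Q=(I+X)^{-1}$ exists. For a unit vector $e$ and $u=Qe$,

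$$e^*Qe=\|u\|^2+\overline{u^*Xu},\qquad|e^*Qe|^2\le\|u\|^2 ,$$

and these relations give $e^*Qe\in W$. By convexity, $T_t(y)$ again takes values in $1+\kappa W$.

Negative arguments of $t$ follow by conjugation. Starting from $y\equiv1$, the iterates of $T_t$ thus give uniformly bounded holomorphic functions $t\mapsto\int\log y\,d\mu$ on the sector. They converge to $F$ on the positive axis, and Vitali's theorem gives (c). ∎

By Cauchy's estimate, $|F'(t)|\le C/t$ for $t>0$. We may therefore replace $\sum_{i\le n}F(i)$ by $\int_0^nF$ at a cost of $O(1+\log n)$.

## Appendix B. Proof of Theorem 2

*Proof.* Apply Lemma 5 with $\Sigma_x=\psi_x\psi_x^\top$. The function

$$H(w)=\log\sigma^2+\int_0^1F(Nw^\alpha s)\,ds$$

is holomorphic and bounded by $C$ on $\operatorname{Re}w>0$. Since $N/n_i\le m^{2\alpha}\le m^4$, Lemma 6 below gives

$$\mathbb E|D_{n_i}/n_i-H(w_i)|\le Cm^2N^{-\gamma},\qquad\mathbb E|D_N/N-H(1)|\le CN^{-\gamma}.$$

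Let $\mathcal B(w)=\prod_{i=1}^m\frac{w-w_i}{w+w_i}$. The function

$$H(w)\,\frac{\mathcal B(1)}{\mathcal B(w)}\,\frac2{1-w^2}$$

has residue $-H(1)$ at $1$ and residue $a_iH(w_i)$ at $w_i$. Integrate it along vertical lines that tend to the imaginary axis, where $|\mathcal B|=1$. This yields

$$\Big|H(1)-\sum_ia_iH(w_i)\Big|\le\mathcal B(1)\sup|H|\le Ce^{-2\sum_iw_i}\le Ce^{-m\bar w}.$$

The multinomial coefficient in $a_i$ is at most $3^{m+i}$, so $|a_i|\le2\cdot9^m$. Altogether,

$$\mathbb E|\hat D-D_N|/N\le Ce^{-m\bar w}+Cm^39^mN^{-\gamma}.$$

Because $\frac13\log9<\frac34$, the last term is at most $CN^{-\gamma/4}\le Ce^{-m/2}\le Ce^{-m\bar w}$. ∎

**Lemma 6 (Approximating the partial sums).** *Under (1), for $1\le n\le N$,*
$$\mathbb E\Big|\frac{D_n}n-\log\sigma^2-\frac1n\int_0^nF\Big|\le CN^{-\gamma}\sqrt{N/n}.$$

*Proof.* Let $\bar y(x)=1+\mathbb E\langle\psi_x,P_{n-1}\psi_x\rangle$ and $s_n^2=\mathbb E(Y_n-\bar y(x_n))^2$. Let $Q$ be the operator that belongs to $\bar y$ and $t=n$. The resolvent identity, exchangeability and $P_n\psi_n=P_{n-1}\psi_n/Y_n$ give

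$$Q-\mathbb EP_{n-1}=n\,\mathbb E\Big[P_{n-1}\psi_n\psi_n^\top Q\Big(\frac1{Y_n}-\frac1{\bar y(x_n)}\Big)\Big]-\mathbb E\Big[\frac{P_{n-1}\psi_n\psi_n^\top P_{n-1}}{Y_n}\Big]Q .$$

The quadratic form of the left side at $\psi_x$ is $T_n(\bar y)(x)-\bar y(x)$. Moreover,

$$n\,\mathbb E\langle\psi_x,P_{n-1}\psi_n\rangle^2\le C\,\mathbb E\langle\psi_x,(P_n-P_n^2)\psi_x\rangle\le C,$$

$$n\int\langle\psi_n,Q\psi_x\rangle^2d\mu(x)\le C\langle\psi_n,(Q-Q^2)\psi_n\rangle\le C .$$

By Cauchy–Schwarz, $\|T_n(\bar y)-\bar y\|_{L^2(\mu)}\le C(s_n+n^{-1/2})$. Lemma 5(a) then gives

$$|\mathbb E\log Y_n-F(n)|\le C(s_n+n^{-1/2}).$$

Sum these bounds. Assumption (1) gives $\sum_{i\le n}s_i\le C\sqrt{nN^{1-2\gamma}}$, and $\operatorname{Var}D_n\le Cn$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

From now on, $t$ denotes time divided by $N$. The following proposition is proved in Appendix D.

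**Proposition 7 (Design of the types).** *Let $\beta>\alpha$ and $0<\bar\mu<1$. There are constants $\eta,c_0>0$, $0<B\le\frac12$ and $\bar\kappa<\kappa$ with the following property. For $L\ge1$, put*

$$S(t)=\frac t2-\frac{Bt}{1+t},\qquad v(t)=\frac1{1+2S(t)},\qquad g(t)=c_0\exp\big(-Lt^{-1/\beta}-t^{1/\beta}\big).$$

*There is a family of types $b$, arranged in levels $j=1,2,\dots$, with signs $s_b=\pm1$ and numbers $\mu_b,\lambda_b>0$ and $\kappa_b,u_b\ge0$, such that:*

*(i) $\sum_b\mu_b\le\bar\mu$ and $\kappa_b+u_b\le\bar\kappa$. Level $j$ has $e^{O(j^4)}$ types, and each of them has either $\kappa_b=0$ or $\mu_b\kappa_b/\lambda_b\ge e^{-O(j^4)}$.*

*(ii) Let $\hat y_b(t)$ be the positive solution of*
$$y=1+u_bv(t)+\frac{\kappa_b}{1+\lambda_bt/y}.\tag{3}$$
*Then for all $J\ge1$ and $0\le t\le1$,*
$$\sum_{\operatorname{level}(b)\le J,\ s_b=\pm1}\frac{\mu_bu_b}{4\eta}\,\frac t{\hat y_b(t)}=S(t)\pm g(t)+O(e^{-J^5/2}).$$

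*The implied constants do not depend on $L$.*

### C.1 The two distributions

Take $L=\frac15\log(1/\varepsilon)$ and $J=\lceil(2\log N)^{1/5}\rceil$. Keep the types of level at most $J$, of which there are $N^{o(1)}$. Type $b$ has probability $\mu_b$. A null type with $\kappa_b=u_b=0$ receives the remaining probability.

Each type with $\kappa_b>0$ has a private block of $d_b=\lceil N\mu_b\kappa_b/\lambda_b\rceil$ coordinates. There are also four shared blocks of $d_*=\lceil\eta N\rceil$ coordinates each. All blocks have dimension at least $N^{1-o(1)}$. Under $\mu^0$ and $\mu^1$, respectively, set

$$\omega^0=\tfrac1{\sqrt2}(1,1,-1,-1),\qquad\omega^1=(1,0,0,-1).$$

Let $\Sigma_b$ be the diagonal matrix that is constant on each block, has trace $\kappa_b$ on the private block of $b$ and trace $u_b(1+s_b\omega_l)/4$ on shared block $l$, and vanishes elsewhere.

To draw an input, draw a type $b$ and put $\psi=\Sigma_b^{1/2}\xi$, where $\xi$ is a vector of independent uniform signs. Independently, draw $Z$ from $\mathcal N(z_0,\varsigma^2)$ conditioned on $[0,2z_0]$, with $\varsigma=N^{-1/10}$. Draw $e$ uniformly from $N^4$ further coordinate vectors. The input is

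$$x=\sigma\big(\exp(Z/2)\,\psi,\ \sqrt{\exp(Z)-1}\;e\big).$$

Since $\|\psi\|^2\le\bar\kappa<\kappa$, we have $\|x\|\le1$ if the constant $z_0>0$ is small. For unit vectors $u$ we have $\mathbb E\langle u,x\rangle^4\le N^{-2+o(1)}$. So both distributions are $\frac13$-self-averaging by Remark 1.

With probability $1-O(N^{-2})$, the vectors $e$ of the $N$ inputs are distinct. Then $A_{ij}=\sigma^2\exp\big(\frac{Z_i+Z_j}2\big)(\langle\psi_i,\psi_j\rangle+\mathbf 1_{i=j})$, and hence

$$f_i=\log\sigma^2+Z_i+\log Y_i .\tag{4}$$

Here and below, $Y_i$ and $P_i$ are defined as in (2) from the vectors $\psi_i$ just constructed. They are independent of the variables $Z_i$.

This proves (c). If $\sigma\ge1$, then $D_N\ge\sum_iZ_i\ge z_0N/2$ with probability $1-o(1)$. If $\sigma<1$, choose $\bar\mu$ and then $z_0$ so small that $2z_0+2\bar\mu\log(1+\kappa)\le|\log\sigma|$. Null inputs have $Y_i=1$, so $D_N\le-N|\log\sigma|$ with probability $1-o(1)$. The bound $|D_N|\le CN$ always holds.

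### C.2 The fixed-point maps

Given counts $n_b\ge0$ of the types, apply Appendix A to the matrices $\Sigma_b$, with the counts in place of the measure $t\mu$. The map becomes

$$T(y)_b=1+\frac{\kappa_b}{1+n_b\kappa_b/(d_by_b)}+\frac{u_b}{4(1+U)}\sum_{l=1}^4\frac{1+s_b\omega_l}{1+\omega_l\chi},$$

where the second term is absent if $\kappa_b=0$, and

$$U=\sum_b\frac{n_bu_b}{4d_*y_b},\qquad\chi=\chi(y)=\frac1{1+U}\sum_b\frac{s_bn_bu_b}{4d_*y_b}\in(-1,1).$$

Write $T^0$, $T^1$ and $T^\varnothing$ for $\omega=\omega^0$, $\omega^1$ and $0$. The following facts hold in the supremum norm.

- **(F1)** We have $|T^0-T^\varnothing|\le C|\chi|$. If $|\chi|\le\frac12$, then $|T^0-T^1|\le C|\chi|^3$, because the power sums of $\omega^0$ and $\omega^1$ agree up to degree three.
- **(F2)** The function $\chi$ is $C$-Lipschitz in $y$.
- **(F3)** Changing every count by at most $N^{0.55}$ changes each map, and $\chi$, by $O(N^{-0.4})$. This follows from the bounds on the number of types and on the dimensions.
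- **(F4)** For $n_b=tN\mu_b$ with $t\le1$, Proposition 7(ii) gives $|T^\varnothing(\hat y(t))-\hat y(t)|\le N^{-1+o(1)}$ and $\chi(\hat y(t))=2g(t)v(t)+O(1/N)$.

Call the sequence of types $b_1,\dots,b_N$ *typical* if, for all $i$ and $b$, the count of $b$ among the first $i$ inputs is within $N^{0.55}$ of $i\mu_b$. By Hoeffding's inequality, this fails with probability $O(N^{-2})$.

**Lemma 8 (Pivots given the types).** *Condition on all types. Let $y$ be the fixed point for the counts of the first $i-1$ inputs, and let $\bar Y_i=\mathbb E[Y_i\mid\psi_1,\dots,\psi_{i-1}]$. Then*
$$\mathbb E(\bar Y_i-y_{b_i})^2\le N^{-2+o(1)},\qquad\mathbb E(Y_i-\bar Y_i)^4\le N^{-2+o(1)}.$$

*Proof.* Let $d\ge N^{1-o(1)}$ be the smallest block dimension. For a fixed matrix $M$ with $\|M\|\le1$ and a vector $\psi$ of type $b$,

$$\operatorname{Var}(\psi^\top M\psi)\le2\|\Sigma_b^{1/2}M\Sigma_b^{1/2}\|_F^2\le C/d .\tag{5}$$

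Bonami's inequality states that a polynomial $X$ of degree two in independent uniform signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$. With (5), this gives the second claim.

Let $P=P_{i-1}$, and let $P^{(l)}$ be the same resolvent without input $l$. For a block $V$ with projection $\Pi_V$ and dimension $d_V$, put $r_V=\operatorname{tr}(\Pi_VP)/d_V$ and $c_{bV}=\operatorname{tr}(\Pi_V\Sigma_b)$. Then $\bar Y_i=1+\sum_Vc_{b_iV}r_V$. By Sherman–Morrison,

$$\operatorname{tr}(\Pi_VP)=\operatorname{tr}(\Pi_VP^{(l)})-\frac{\psi_l^\top P^{(l)}\Pi_VP^{(l)}\psi_l}{1+\psi_l^\top P^{(l)}\psi_l}.$$

By (5), the variance of this expression over $\psi_l$ is $O(1/d)$. Efron–Stein gives $\operatorname{Var}r_V\le CN/d^3\le N^{-2+o(1)}$.

It remains to compare $\bar y_b:=1+\sum_Vc_{bV}\mathbb Er_V$ with $y_b$. The identity $P(I+\sum_{l<i}\psi_l\psi_l^\top)=I$ gives

$$r_V+\frac1{d_V}\sum_{l<i}\frac{\psi_l^\top\Pi_VP^{(l)}\psi_l}{1+\psi_l^\top P^{(l)}\psi_l}=1 .$$

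In each fraction, the numerator and denominator are bounded, and the denominator is at least one. Their means are $c_{b_lV}\mathbb Er_V+O(1/d)$ and $\bar y_{b_l}+O(1/d)$, and their variances are at most $N^{-1+o(1)}$. A second-order Taylor expansion about the means yields

$$\Big|\,\mathbb Er_V\Big(1+\sum_b\frac{n_bc_{bV}}{d_V\bar y_b}\Big)-1\Big|\le N^{-1+o(1)}.$$

Thus $\|T(\bar y)-\bar y\|_\infty\le N^{-1+o(1)}$, and Lemma 5(a) finishes the proof. ∎

### C.3 The first pivots are indistinguishable

The types have the same law under both distributions, so we condition on a typical sequence. Fix $i\le n$ and put $t=(i-1)/N$. Then $t\le(L/\log N)^\beta$, so $g(t)\le c_0/N$.

Let $y^0$ and $y^1$ be the fixed points for the counts of the first $i-1$ inputs. By (F1), (F3) and (F4), both $\chi(\hat y(t))$ and $T^0(\hat y(t))-\hat y(t)$ are $O(N^{-0.4})$. Lemma 5(a) and (F2) give $\chi(y^0)=O(N^{-0.4})$. By (F1) and Lemma 5(a) again,

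$$\|y^1-y^0\|_\infty=O(N^{-1.2}).$$

Put $X_i=\log(Y_i/y^0_{b_i})$, and let $\mathbb E_i$ denote expectation given $\psi_1,\dots,\psi_{i-1}$. Under both distributions, Lemma 8 and a Taylor expansion of the logarithm give

$$\mathbb E(\mathbb E_iX_i)^2\le N^{-2+o(1)},\qquad\mathbb EX_i^4\le N^{-2+o(1)}.\tag{6}$$

By (4), $f_i$ equals $X_i+Z_i$ plus a number that is the same under both distributions. Replace $Z_i$ by an unconditioned Gaussian, and replace $X_i$ by $\tilde X_i=X_i\mathbf 1_{|X_i|\le\varsigma}$. By (6) and a union bound, this changes the joint law by $o(1)$ in total variation.

Given the past, the chi-square divergence of $\tilde X_i+Z_i$ from $Z_i$ is $\mathbb E_i\exp(\tilde X_i\tilde X_i'/\varsigma^2)-1$, where $\tilde X_i'$ is a conditionally independent copy. We have $e^s\le1+s+s^2$ for $|s|\le1$, and $|\mathbb E_i\tilde X_i|\le|\mathbb E_iX_i|+\mathbb E_iX_i^2/\varsigma$. So the divergence is at most

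$$\frac{2(\mathbb E_iX_i)^2}{\varsigma^2}+\frac{3\,\mathbb E_iX_i^4}{\varsigma^4},$$

which has expectation at most $N^{-1.6+o(1)}$.

By the chain rule and convexity of relative entropy, the relative entropy of $(\tilde X_i+Z_i)_{i\le n}$ with respect to $(Z_i)_{i\le n}$ is $o(1)$ under both distributions. Pinsker's inequality proves (a).

### C.4 The log-determinants differ

By Lemma 8, (F3) and Lemma 5(a), we have $\mathbb E\log Y_i=F(i-1)+O(N^{-0.4})$, where $F$ belongs to the distribution in question. Now take the counts $n_b=N\mu_b$. By (4) and Lemma 5(b),

$$\mathbb E^0D_N-\mathbb E^1D_N=\min\Phi^0_N-\min\Phi^1_N+O(N^{0.6}).$$

The two functionals differ only in the shared blocks. For every $y$,

$$\Phi^0_N(y)-\Phi^1_N(y)=d_*\log\frac{(1-\chi^2/2)^2}{1-\chi^2}\ge d_*\log\Big(1+\frac{\chi^4}4\Big)\ge\frac{d_*\chi^4}5 .$$

Hence $\min\Phi^0_N-\min\Phi^1_N\ge d_*\chi(y^0)^4/5$, where $y^0$ is the fixed point of $T^0$.

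By (F1) and (F4), both $y^0$ and $\hat y(1)$ are approximate fixed points of $T^\varnothing$. Lemma 5(a) gives $\|y^0-\hat y(1)\|_\infty\le C|\chi(y^0)|+N^{-1+o(1)}$. Using (F2), (F4) and $v(1)\ge\frac12$, we obtain

$$g(1)\le C|\chi(y^0)|+N^{-1+o(1)}.$$

Since $g(1)=c_0e^{-1}\varepsilon^{1/5}$ and $\varepsilon\ge N^{-1/4}$, the difference of the means is at least $cN\varepsilon^{4/5}-O(N^{0.6})$. This exceeds $4\varepsilon N$ if $\varepsilon_0$ is small and $N$ is large, which proves (b).

Finally, $\operatorname{Var}D_N\le CN$, so $D_N$ lies within $\varepsilon N/2$ of its mean with probability $1-o(1)$. By (b), the event $\{\tau\le n\}$ is the union of the two events

$$\{\tau\le n,\ |\hat D-\mathbb E^hD_N|>3\varepsilon N/2\},\qquad h=0,1 .$$

For an accurate rule, event $h$ has probability at most $\delta+o(1)$ under $\mu^h$. By (a), the same bound holds under the other distribution. ∎

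## Appendix D. Proof of Proposition 7

### D.1 Notation

Choose angles with $2\arctan\sigma<\theta<\theta_1<\min(\pi,\pi\beta/2)$, and put $\Delta=(\theta_1-\theta)/2$. For $x\ge1$, define the increasing compact sets

$$K(x)=\{\rho e^{\mathrm i\phi}:\ |\log\rho|\le x,\ \ \theta+\Delta/x\le\phi\le2\pi-\theta-\Delta/x\}.$$

Let $\Omega_j$ be the complement of $K(j)$ in the Riemann sphere. Let $\mathcal A_j$ be the real Banach space of bounded holomorphic functions on $\Omega_j$ that are real on the positive axis and vanish at $0$, with the supremum norm. Restriction embeds $\mathcal A_j$ in $\mathcal A_{j+1}$.

For $\zeta=\rho e^{\mathrm i\phi}\in K(j+\frac45)$ and $t\in\Omega_{j+1}$,

$$|t-\zeta|\ge e^{-O(j)}(1+|t|).\tag{7}$$

For such $\zeta$, put $q=\cos^2(\phi/2)$, $z=4\rho t/(t+\rho)^2$ and

$$R_\zeta(t)=(t+\rho)\sqrt{1-qz},\qquad h_\zeta(t)=\frac{2t}{t+\rho+R_\zeta(t)},$$

with the principal square root. Then $R_\zeta^2=(t-\zeta)(t-\bar\zeta)$. The branch cut is the circular arc from $\zeta$ through $-\rho$ to $\bar\zeta$, which lies in $K(j+\frac45)$.

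Thus $h_\zeta\in\mathcal A_{j+1}$ and $h_\zeta(\infty)=1$. By (7), $h_\zeta$ is $e^{O(j)}$-Lipschitz in $(\log\rho,q)$. We write $h_*=h_{-1}=t/(1+t)$.

### D.2 Two lemmas

**Lemma 9 (Response of one type).** *Let $B$ be sufficiently small and $\zeta\in K(j+\frac45)$. Let $\hat y$ solve (3) with*
$$\kappa_b=\frac q{1-q},\qquad\lambda_b=\frac1{\rho(1-q)},\qquad u_b=u\in[0,e^{-Cj}],$$
*where $C$ is sufficiently large. Then $t/\hat y(t)-t+q\rho\,h_\zeta(t)$ extends to an element of $\mathcal A_{j+1}$ of norm at most $ue^{O(j)}$.*

*Proof.* We have $1+2S(t)=(1+t)\big(1-2Bt/(1+t)^2\big)$. So for small $B$, the function $v$ is holomorphic on $\Omega_1$ and satisfies $|v(t)|\le C/(1+|t|)$.

Put $s(t)=(1-q)\rho uv(t)$. For $t\ge0$, solving the quadratic equation (3) gives

$$\frac t{\hat y}=\frac{t-\rho-s+\sqrt{R_\zeta^2+2s(t+\rho)+s^2}}{2(1+uv)}.$$

By (7), $|2s(t+\rho)+s^2|/|R_\zeta|^2\le ue^{O(j)}/(1+|t|)^2\le\frac12$ on $\Omega_{j+1}$. The square root therefore continues holomorphically and differs from $R_\zeta$ by at most $ue^{O(j)}$. The numerator is at most $e^{O(j)}(1+|t|)$ in modulus, so the factor $1+uv$ also contributes an error of at most $ue^{O(j)}$. At $u=0$, the right side equals $(t-\rho+R_\zeta)/2=t-q\rho h_\zeta$. ∎

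**Lemma 10 (Approximation with nonnegative weights).** *There is $C_0$ such that, for every $j$ and every $f\in\mathcal A_j$ with $\|f\|\le e^{-C_0j^3}$, the function $h_*+f$ lies in the closed convex cone in $\mathcal A_{j+1}$ generated by $\{h_\zeta:\zeta\in K(j+\frac45)\}$.*

*Proof.* Let $\Lambda$ be a continuous linear functional on $\mathcal A_{j+1}$ that is nonnegative on the generators, and put $\Lambda_*=\Lambda(h_*)$. By the Hahn–Banach theorem, it suffices to show that

$$|\Lambda(f)|\le e^{O(j^3)}\Lambda_*\|f\|\qquad\text{for all }f\in\mathcal A_j.\tag{8}$$

*Step 1: Harnack's inequality.* Write $\zeta=\zeta_1+\mathrm i\zeta_2$. For $t\ge0$, put

$$G_t=\frac1{t-\zeta_1+\sqrt{(t-\zeta_1)^2+\zeta_2^2}}.$$

Direct calculation gives

$$\frac{h_\zeta(t)}{\rho-\zeta_1}=G_0-G_t,\qquad\partial_1^2G_t+\partial_2^2G_t+\frac3{\zeta_2}\partial_2G_t=0 .$$

The second equation says that $G_t$ is harmonic in $\mathbb R^5$ when $|\zeta_2|$ is read as the length of a vector in $\mathbb R^4$. In these five variables, $h_\zeta/(\rho-\zeta_1)$ is a smooth $\mathcal A_{j+1}$-valued function. Its Laplacian vanishes for $t>0$, and hence on all of $\Omega_{j+1}$.

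So $\Lambda(h_\zeta)/(\rho-\zeta_1)$ is a nonnegative harmonic function inside the solid obtained by rotating $K(j+\frac45)$. Every point of $K(j+\frac35)$ is the center of a ball of radius $c\rho/j^2$ in that solid. It is joined to $-1$ by a Harnack chain of $O(j^3)$ such balls. Hence $\Lambda(h_\zeta)\le e^{O(j^3)}\Lambda_*$ on $K(j+\frac35)$. By interior estimates for harmonic functions, the first two $\phi$-derivatives of $\Lambda(h_\zeta)$ satisfy a bound of the same form on $K(j+\frac25)$.

*Step 2: Removing the square root.* Let $\mathcal D=q\,\partial_q=-\cot(\phi/2)\,\partial_\phi$. Then

$$(1+\mathcal D)h_\zeta=\frac t{t+\rho}(1-qz)^{-1/2},\qquad(1+2\mathcal D)(1+\mathcal D)h_\zeta=\frac t{t+\rho}(1-qz)^{-3/2}.$$

Euler's integral gives $\frac12\int_0^1(1-s)^{-1/2}(1-sqz)^{-3/2}\,ds=(1-qz)^{-1}$. Therefore

$$E_\zeta(t):=\frac{t(t+\rho)}{(t-\zeta)(t-\bar\zeta)}=\frac t{t+\rho}(1-qz)^{-1}$$

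is an average of $(1+2\mathcal D)(1+\mathcal D)h$ over points with the same $\rho$ and smaller $q$. By Step 1, $|\Lambda(E_\zeta)|\le e^{O(j^3)}\Lambda_*$ on $K(j+\frac25)$.

*Step 3: The Cauchy kernel.* Extend $\Lambda$ complex-linearly to $\mathcal A_{j+1}+\mathrm i\mathcal A_{j+1}$. Put $W_\zeta(t)=\zeta^{1/2}t/(t-\zeta)$, where $\zeta^{1/2}=\sqrt\rho\,e^{\mathrm i\phi/2}$. The function $\zeta\mapsto\Lambda(W_\zeta)$ is holomorphic, and

$$\operatorname{Im}\Lambda(W_\zeta)=\sqrt\rho\,\sin(\phi/2)\,\Lambda(E_\zeta),\qquad\Lambda(W_{-1})=\mathrm i\Lambda_* .$$

By Step 2 and the gradient estimate for harmonic functions, its derivative is at most $e^{O(j^3)}\Lambda_*$ in modulus on $K(j+\frac15)$. Integrating from $-1$ gives $|\Lambda(W_\zeta)|\le e^{O(j^3)}\Lambda_*$ there.

Finally, $f(t)/t$ is holomorphic on $\Omega_j$ and vanishes at infinity. Cauchy's formula gives, on $\Omega_{j+1}$,

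$$f=\frac1{2\pi\mathrm i}\oint_{\partial K(j+1/5)}f(\zeta)\,\zeta^{-3/2}\,W_\zeta\,d\zeta .$$

The length of the contour and the factor $|\zeta|^{-3/2}$ are both $e^{O(j)}$. Applying $\Lambda$ proves (8). ∎

### D.3 The construction

Choose $B_j\propto e^{-j^5}$ with $\sum_jB_j=B$, and $M_j\propto e^{-2j^5/3}$ with $\sum_jM_j=\frac12$. Then $S=\sum_j(M_jt-B_jh_*)$. Put $r_j=B_je^{-C_0j^3}$. We fix $B$ first, and then $c_0$ and $\eta$. The constants in the exponents $O(\cdot)$ below do not depend on these three numbers or on $L$.

*Decomposing $g$.* We have $\theta_1/\beta<\pi/2$ and $L\ge1$. So on the sector $|\arg\zeta|\le\theta_1$,

$$|g(\zeta)|\le c_0\exp\big(-c|\zeta|^{1/\beta}-c|\zeta|^{-1/\beta}\big).$$

For $t>0$, Cauchy's formula along the boundary of this sector gives

$$g(t)=\frac1{2\pi\mathrm i}\int g(\zeta)\,\frac t{\zeta-t}\,\frac{d\zeta}\zeta .$$

Let $g_j$ be the contribution of the part with $j-\frac32<|\log|\zeta||\le j-\frac12$. On this part, $|t/(\zeta-t)|\le C$ for all $t\in\Omega_j$. Hence $g=\sum_jg_j$ on the positive axis, with $g_j\in\mathcal A_j$ and

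$$\|g_j\|\le Cc_0\exp(-ce^{j/\beta})\le r_j/3$$

for all $j$, provided that $c_0$ is small.

*The induction.* Write $w_b=\mu_bu_b/(4\eta)$. For each sign, define the residual

$$e_j^\pm=\sum_{i<j}\Big(\sum_{\operatorname{level}(b)=i,\ s_b=\pm1}\frac{w_bt}{\hat y_b}-M_it+B_ih_*\Big)\mp\sum_{i\le j}g_i .$$

We construct the levels so that $e_j^\pm\in\mathcal A_j$ and $\|e_j^\pm\|\le r_j$. This holds for $j=1$. Suppose that it holds for $j$, and treat each sign separately.

By Lemma 10, $B_jh_*+e_j^\pm$ is a limit of nonnegative combinations of the functions $h_\zeta$. Evaluation at infinity shows that their total weight is eventually at most $3B_j$.

Since $r_{j+1}/B_j\ge e^{-O(j^4)}$, we may round the parameters $(\log\rho,q)$ to a grid with $e^{O(j^4)}$ points, on which $q\ge e^{-O(j^4)}$. We obtain points $\zeta_b\in K(j+\frac45)$ and weights $\nu_b\ge0$ with

$$\sum_b\nu_b\le3B_j,\qquad\Big\|\sum_b\nu_bh_{\zeta_b}-B_jh_*-e_j^\pm\Big\|_{\mathcal A_{j+1}}\le r_{j+1}/3.\tag{9}$$

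Each grid point becomes a type, with $\kappa_b$ and $\lambda_b$ as in Lemma 9 and with $w_b=\nu_b/(q_b\rho_b)$. If $B$ is small, then $\sum_bw_b\le B_je^{O(j^4)}\le M_j$ for every $j$. Add one type with $\zeta=-1$, and hence $q=\kappa_b=0$, whose weight brings the sum to exactly $M_j$.

Divide the probability $\bar\mu2^{-j}$ equally among the types of both signs on level $j$. This determines $\mu_b$, and with it

$$u_b=4\eta w_b/\mu_b\le\eta M_je^{O(j^4)}.$$

For small $\eta$, Lemma 9 applies on every level. The total of its error terms, weighted by $w_b$, is at most

$$\eta M_j^2e^{O(j^4)}\le\eta\exp\big(-\tfrac43j^5+O(j^4)\big)\le r_{j+1}/3 .\tag{10}$$

Up to this error, the new summand of the residual equals $B_jh_*-\sum_b\nu_bh_{\zeta_b}$. By (9), it cancels $e_j^\pm$ to within $r_{j+1}/3$. Together with (10) and $\|g_{j+1}\|\le r_{j+1}/3$, this gives $\|e_{j+1}^\pm\|\le r_{j+1}$.

*Checking the claims.* We have $\kappa_b\le\cot^2(\theta/2)<\sigma^{-2}$ and $u_b\le C\eta$. So $\kappa_b+u_b\le\bar\kappa<\kappa$ for small $\eta$. Also $\mu_b\kappa_b/\lambda_b=\mu_bq_b\rho_b\ge e^{-O(j^4)}$ unless $\kappa_b=0$. This proves (i).

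By the definition of the residual, the sum in (ii) equals

$$\sum_{i\le J}(M_it-B_ih_*)\pm\sum_{i\le J+1}g_i+e_{J+1}^\pm=S\pm g+O(e^{-J^5/2})$$

on $[0,1]$. This proves (ii). ∎
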